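# Can Unlabeled Data Be Guaranteed to Help? On Safe Semi-Supervised Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-supervised classifier is *safe* if it is never worse than its supervised counterpart. Known safety guarantees concern surrogate losses, hold only asymptotically, or assume that the true labeling is among given candidates. We ask whether the error probability itself can be made safe at finite sample sizes, and we settle this question for linear discriminant analysis of two balanced Gaussian classes. We prove that one unlabeled sample suffices to strictly lower the error of Fisher's rule at every value of the means and the covariance. The same holds for the nearest-mean rule when the covariance is known. We then determine the price of safety. With $L$ labeled samples, a safe classifier attains the unconstrained minimax rate once the dimension or the information in the data exceeds a constant multiple of $\log L$. Below this order, no safe classifier beats the supervised rate. Finally, if both the covariance and the midpoint of the classes are known, no finite number of unlabeled samples permits any safe improvement.

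## 1 Introduction

Unlabeled data are often used to learn a representation, such as a centering or a projection, before a classifier is fitted to a few labels. This can reduce the error considerably, but it can also increase it. With few labels, it is hard to tell which of the two has happened. This has led to the search for *safe* semi-supervised methods (Li & Zhou, 2015; Loog, 2016; Krijthe & Loog, 2018).

The most direct form of the requirement is the following. Given a supervised classifier $f_0$, find a classifier $f$ that also uses unlabeled data and satisfies

$$
\mathrm{err}_\vartheta(f)\le \mathrm{err}_\vartheta(f_0)\qquad\text{for every parameter }\vartheta, \tag{1}
$$

with strict inequality somewhere. Here $\mathrm{err}$ is the probability of misclassifying a fresh sample. The sample sizes are fixed, and no remainder term is allowed.

To our knowledge, this problem was open even for Fisher's linear discriminant with Gaussian classes. A correct model does not make it easy. At any finite sample size, the classes may be so close that the clusters seen in the unlabeled data are noise. They may also be so far apart that a very rare failure of the unsupervised step exceeds the whole error of $f_0$.

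Our contributions are:

- We give an explicit correction of Fisher's rule that uses one unlabeled sample and satisfies (1) strictly at every parameter.
- We construct a safe classifier that attains the minimax semi-supervised rate above a logarithmic threshold, for both known and unknown covariance.
- We prove that this threshold is necessary.
- We show that safe improvement is impossible in the symmetric model $\mathcal N(\pm\mu,I_d)$, on which much of semi-supervised theory is based.

## 2 Background and related work

Cozman et al. (2003) showed that unlabeled data can degrade generative classifiers. Several kinds of guarantees followed; see Mey & Loog (2023) for a survey. Li & Zhou (2015) guarantee transductive accuracy when the true labeling belongs to a given list of separators. Loog (2016) guarantees an improved log-likelihood on the training points for linear discriminant analysis, and Krijthe & Loog (2017) treat the squared loss. Krijthe & Loog (2018) rule out guarantees of this type for decreasing convex margin losses. Kawakita & Takeuchi (2014) obtain asymptotic safety. None of these results gives (1).

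For Gaussian mixtures, the value of unlabeled data has been studied through asymptotic efficiency (O'Neill, 1978), a known marginal distribution (Castelli & Cover, 1995), and high-dimensional limits (Lelarge & Miolane, 2019). Ţifrea et al. (2023) determine the minimax rate in the symmetric model, and Azar & Nadler (2024) study computational gains under sparsity. These results do not give the sign of the difference of two error probabilities at every parameter and finite sample size.

Turgeman & Tirer (2025) show that a projection preserving the class separation lowers a normal approximation of the error of the nearest-mean rule, for every balanced labeled sample size. They learn the projection from the top principal direction, in the limit of infinite unlabeled data. Our rule $f_2$ uses a rank-one version of this construction when the covariance is known. With finite unlabeled data, that rule alone is unsafe.

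Three further ideas in our proofs come from earlier work. We compare decision thresholds in the peakedness order of Birnbaum (1948). We pay for a rare harmful switch with a small guaranteed gain, as in monotone learning (Bousquet et al., 2022). There the gain comes from reducing noise that was added to the learner, whereas our baseline is the unmodified classical rule. Our converse uses a change of measure in the manner of Brown & Low (1996).

## 3 Theory

We first describe the model and the baseline. We then give two safe classifiers, followed by the limits that apply to all safe classifiers.

### 3.1 Problem setup: data model, classifier, and safety

**Data model.** The label $y$ is uniform on $\{-1,1\}$, and

$$
x\mid y\sim\mathcal N(\nu+y\mu,\Sigma),\qquad x\in\mathbb R^d,\qquad s:=\|\Sigma^{-1/2}\mu\|>0 .
$$

The midpoint $\nu$ and the vector $\mu$ are unknown. We observe $L/2$ labeled samples from each class and $n$ unlabeled samples $z_1,\dots,z_n$ from the marginal law of $x$, all independent. We treat two models:

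- In the *isotropic model*, $\Sigma=I_d$ is known and $L\ge2$.
- In the *general model*, $\Sigma\succ0$ is unknown and $L\ge d+2$.

**The classifier.** Write the two labeled class means as $\hat\nu\pm\hat\mu$, and let $W$ be the pooled within-class scatter matrix. These statistics are independent, with

$$
\hat\nu\sim\mathcal N(\nu,\Sigma/L),\qquad \hat\mu\sim\mathcal N(\mu,\Sigma/L),\qquad W\sim\mathrm{Wishart}(\Sigma,L-2).
$$

The supervised baseline is

$$
f_0(x)=\operatorname{sign}\langle w,x-\hat\nu\rangle .
$$

In the isotropic model $w=\hat\mu$, which gives the nearest-mean rule. In the general model $w=W^{-1}\hat\mu$, which gives Fisher's rule. Both have classical optimality properties among supervised rules (Das Gupta, 1965; Kiefer & Schwartz, 1965).

**Safety.** A classifier $f$ is any measurable function of the training data and the test point with values in $[-1,1]$. It predicts $1$ with probability $(1+f)/2$. Its advantage is

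$$
A(f):=\mathbb E[yf]=1-2\,\mathrm{err}(f),
$$

where the expectation includes the training data. We call $f$ *safe* if (1) holds throughout the model, and *strictly safe* if the inequality is strict at every parameter.

**Additional notations.** Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\varphi=\varphi_1$. Let $\Phi$ be the standard normal distribution function, $Q=1-\Phi$, and $a(t)=2\Phi(t)-1$. An oracle that knows the marginal law needs the labels only to choose between $\mu$ and $-\mu$. Its advantage is $A_\infty:=a(s)\,a(\sqrt L s)$, and no classifier exceeds this value at both $\mu$ and $-\mu$ (Lemma 1). We define the *relative regret* and the *information* by

$$
\Delta(f):=1-\frac{A(f)}{A_\infty},\qquad \mathcal I:=Ls^2+ns^{2p},\qquad p:=\begin{cases}2&\text{isotropic model,}\\4&\text{general model.}\end{cases}
$$

We also write $\tau=L^{-1/2}$, $\omega=\sqrt{1+\tau^2}$, $D=d+\log L$ and $b(s)=s/\sqrt{1+s^2}$.

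Rates are stated for $s\le M$, where $M\ge1$ is arbitrary and fixed. The positive constants $c,C$ depend only on $M$ and may change from line to line. Safety is always required for all $s>0$.

### 3.2 Theoretical results

All results hold in both models unless stated otherwise. The proofs are in Appendix A.

#### 3.2.1 Guaranteed gain from unlabeled data

Let $S_r(t)=\operatorname{sign}(t)(|t|-r)_+$ denote soft thresholding, and define

$$
f_1(x)=\operatorname{sign}\Big(\langle w,x-\hat\nu\rangle-\frac{1}{L+2}\,S_{\langle w,\hat\mu\rangle}\big(\langle w,z_1-\hat\nu\rangle\big)\Big).
$$

If the projection of $z_1$ on $w$ lies between the two projected class means, the sample is ignored. Otherwise it joins the nearer class, and the threshold moves to the new midpoint.

**Theorem 1 (One unlabeled sample suffices).** *For every $d\ge1$ and every $L$ allowed by the model, $f_1$ is strictly safe. More precisely, for an absolute constant $C_0$ and at every parameter,*

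$$
A(f_1)-A(f_0)\ \ge\ e^{-C_0D}\min\{s^2,1\}\,e^{-s^2/2}.
$$

**Remark.** The correction is not beneficial conditionally on every labeled sample. The proof averages over the estimated separation $\langle w,\hat\mu\rangle$ and uses the fact that it is biased upward in the likelihood ratio order.

This gain is small, but it is large enough to pay for the occasional failure of a much stronger rule. We split $z_2,\dots,z_n$ into three batches of size $m=\lfloor(n-1)/3\rfloor$.

1. From the first batch, we compute an estimate $\hat\rho$ of $b(s)^p$. Let $s_*>0$ solve $ms_*^{2p}=B(D+Ls_*^2)$, where $B$ is a large constant depending on $M$. Define
$$
E_1=\{b(s_*)^p\le\hat\rho\le b(2M)^p\}.
$$

2. In the isotropic model, set $\mathcal V(v)=\|v\|^2$. In the general model, use the second batch to compute
$$
\mathcal V(v)=\min_{t_1,t_2\in\mathbb R}\frac1m\sum_j\min_{i\in\{1,2\}}(\langle v,z_j\rangle-t_i)^2 .
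$$
For a small constant $\delta_0$ depending on $M$, define
$$
E_2=\{\langle v,\hat\mu\rangle^2\le\delta_0\,m\,\mathcal V(v)\ \text{ for all }v\in\mathbb R^d\}.
$$

3. From the third batch, we compute the sample mean $\tilde\nu$ and a direction $\tilde w$. We classify after projecting on $\tilde w$:
$$
f_2(x)=\operatorname{sign}\big(\langle\tilde w,\hat\mu\rangle\,\langle\tilde w,x-\tilde\nu\rangle\big).
$$

In the isotropic model, $\hat\rho=1-1/\lambda_{\max}(\hat\Gamma)$ and $\tilde w$ is a top eigenvector of $\hat\Gamma$, where $\hat\Gamma$ is the sample covariance of the relevant batch. In the general model, both come from a fit of the characteristic function (Appendix A.3).

The classifier $f_\star$ equals $f_2$ on $E_1\cap E_2$ and $f_1$ otherwise. If $m=0$ or $s_*>M$, we simply put $f_\star=f_1$.

**Theorem 2 (Safety at the semi-supervised rate).** *Let $d\ge2$ and $n\ge1$. Then $f_\star$ is strictly safe. At every parameter with $s\le M$ and $d+\mathcal I\ge C\log L$,*

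$$
\Delta(f_\star)\le C\,\frac{d}{d+\mathcal I}.
$$

**Discussion.** The baseline has $\Delta(f_0)\asymp d/(d+Ls^2)$ (Lemma 3), so the improvement is substantial when $n$ is large. In terms of the Bayes error $Q(s)$, the theorem gives

$$
\mathrm{err}(f_\star)-Q(s)\le a(s)Q(\sqrt Ls)+\frac{Csd}{d+\mathcal I}.
$$

The first term is the excess error of the oracle. The classifier does not need to know $s$. It runs in polynomial time in the isotropic model; we make no such claim in the general model.

#### 3.2.2 Factors that limit the gain

We first show that the rate of Theorem 2 cannot be improved, even without safety. In the isotropic model, this is a version of the lower bound of Ţifrea et al. (2023), measured against the oracle.

**Theorem 3 (Lower bound for all classifiers).** *Let $d\ge2$ and $0<s\le M$. For every classifier $f$, there is a parameter with separation $s$ at which $\Delta(f)\ge c\,d/(d+\mathcal I)$.*

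The next bound is specific to safe classifiers, and it holds at each parameter separately.

**Theorem 4 (Lower bound for safe classifiers).** *Let $d\ge2$ and let $f$ be safe. At every parameter with $s\le M$,*

$$
\Delta(f)\ge\Delta(f_0)-C\,(d/L)^{1/4}\,e^{C\mathcal I}.
$$

**Corollary 1 (The price of safety).** *Let $d\ge2$, $n\ge1$ and $0<s\le M$. Taking the supremum over parameters with separation $s$,*

$$
\inf_{f\text{ safe}}\ \sup\ \Delta(f)\ \asymp\
\begin{cases}
\dfrac{d}{d+Ls^2+ns^{2p}}, & d+\mathcal I\ge C\log L,\\[3mm]
\dfrac{d}{d+Ls^2}, & d+\mathcal I\le c\log L.
\end{cases}
$$

*The classifier $f_\star$ attains both rates.*

**Discussion.** Safety costs only a constant factor when $d\gtrsim\log L$. In lower dimension the cost can be unbounded. For example, fix $d$ and take $s^2=1/L$ and $ns^{2p}\approx(c/2)\log L$. For large $L$, the rule $f_2$ has relative regret $O(1/\log L)$ by Lemma 4, while that of every safe classifier stays bounded away from zero.

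The gain in Theorem 1 comes from locating the midpoint better. Our last theorem shows what happens when neither the midpoint nor the covariance is left to learn.

**Theorem 5 (No safe gain in the symmetric model).** *Suppose that $\nu=0$ and $\Sigma=I_d$ are known, and take $\operatorname{sign}\langle\hat\mu,x\rangle$ as the baseline. For all $d$, $L$ and finite $n$, a classifier that is no worse than this baseline at every $\mu$ equals it almost everywhere.*

**Remark.** The same argument shows that, in the isotropic model with $d\ge2$, the rule $f_2$ alone is unsafe for every $L$ and every finite batch size.

## 4 Conclusion

For balanced Gaussian discriminant analysis, unlabeled data can be used with an exact finite-sample guarantee on the error probability. One sample gives a strict gain. The full minimax gain is compatible with safety above a threshold of order $\log L$, and not below it.

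The guarantees rely on the Gaussian model and on equal numbers of labels in the two classes. Extending them to unequal numbers, to more classes, and to misspecified models remains open.

## A Proofs

Throughout, $Z$ denotes a standard normal variable.

### A.1 Existing results

We include short proofs of two known facts. The first follows Castelli & Cover (1995).

**Lemma 1.** *For every classifier $f$, the average of $A(f)$ over the parameters $(\nu,\pm\mu,\Sigma)$ is at most $A_\infty$. If $f$ is odd in $\hat\mu$, then $|A(f)|\le A_\infty$.*

*Proof.* Condition on $\hat\nu$, the residuals about the class means, and the unlabeled data. These are independent of $(\hat\mu,x,y)$, and their law does not depend on the sign of $\mu$. Put $P_\pm=\mathcal N(\pm\mu,\Sigma/L)$ and $P'_\pm=\mathcal N(\nu\pm\mu,\Sigma)$. The conditional average advantage is

$$
\tfrac14\iint f\;d(P_+-P_-)(\hat\mu)\;d(P'_+-P'_-)(x).
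$$

For odd $f$, this is also the conditional advantage at $\mu$. The two total variation distances are $a(\sqrt Ls)$ and $a(s)$. ∎

The second is the real version of a result of Reed et al. (1974).

**Lemma 2.** *Let $W\sim\mathrm{Wishart}(I_d,L-2)$ with $L\ge d+2$, and let $v$ be a unit vector. Then $u=W^{-1}v/\|W^{-1}v\|$ has density proportional to $\langle u,v\rangle_+^{L-d-1}$ on the sphere. Thus $u=v\cos\alpha+v'\sin\alpha$, where $\alpha\in[0,\pi/2)$, $v'$ is an independent uniform unit vector orthogonal to $v$, and $\mathbb E\cos^2\alpha=(L-d)/(L-1)$.*

*Proof.* For $d=1$ we have $u=v$ and $\alpha=0$. Otherwise take $v=e_1$. Then $u$ is a positive multiple of $(1,-h)$, where $h=W_{22}^{-1}W_{21}$. Given $W_{22}$, we have $h\sim\mathcal N(0,W_{22}^{-1})$. Integrating over $W_{22}$ gives a density proportional to $(1+\|h\|^2)^{-(L-1)/2}$. The uniform law on the hemisphere corresponds to $(1+\|h\|^2)^{-d/2}$, and $\cos\alpha=(1+\|h\|^2)^{-1/2}$. This gives the density, and hence $\cos^2\alpha\sim\mathrm{Beta}(\frac{L-d}2,\frac{d-1}2)$. ∎

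### A.2 Proof of Theorem 1

The rules $f_0$ and $f_1$ are invariant under translations of all the data. In the general model, they are invariant under all invertible affine maps. So we assume $\nu=0$ and $\Sigma=I_d$. Constants in this subsection are absolute. Put

$$
u=w/\|w\|,\qquad r=\langle u,\hat\mu\rangle>0,\qquad\theta=\langle u,\mu\rangle,\qquad\gamma=A(f_1)-A(f_0).
$$

**Step 1: the law of $(u,r)$.** Let $\sigma$ be the uniform law on the sphere. We claim that $(u,r)$ has density

$$
g(r,u)\,\varphi_\tau(r-\theta),\qquad r>0, \tag{2}
$$

with respect to $\sigma(du)\,dr$, where $g$ is positive, nondecreasing and of polynomial growth in $r$, and $g(r,-u)=g(r,u)$.

In the isotropic model, polar coordinates give $g\propto r^{d-1}e^{-L(s^2-\theta^2)/2}$. In the general model, apply Lemma 2 given $\hat\mu$. Write $\hat\mu=ru+\xi$ with $\xi\perp u$, and integrate over $\xi$. This gives

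$$
g(r,u)\propto\mathbb E\Big(\frac{r}{\sqrt{r^2+\|\xi\|^2}}\Big)^{L-d-1},\qquad\xi\sim\mathcal N\big(\mu-\theta u,\ \tau^2(I_d-uu^\top)\big).
$$

Both expressions have the stated properties.

**Step 2: the conditional gain.** Condition on $(u,r)$. The variables

$$
T_0=\langle u,\hat\nu\rangle\sim\mathcal N(0,\tau^2),\qquad V=\langle u,z_1\rangle\sim\tfrac12\mathcal N(\theta,1)+\tfrac12\mathcal N(-\theta,1)
$$

are independent. The rule $f_i$ compares $\langle u,x\rangle$ with $T_i$, where $T_1=T_0+S_r(V-T_0)/(L+2)$. Both thresholds have symmetric laws. The advantage of a threshold $T$ is

$$
G_\theta(T)=\Phi(\theta-T)+\Phi(\theta+T)-1=\int_0^\infty K_\theta(t)\,\mathbf 1\{|T|\le t\}\,dt,
$$

where $K_\theta(t)=\varphi(\theta-t)-\varphi(\theta+t)$. So the conditional gain is $2\int_0^\infty K_\theta(t)\Psi(t,r)\,dt$, with

$$
\Psi(t,r)=\mathbb P(T_0>t)-\mathbb P(T_1>t).
$$

Let $\lambda=1/(L+1)$. For fixed $V$, the threshold $T_1$ is strictly increasing in $T_0$. Substitution shows that $T_1=t$ at $T_0=t-\lambda S_r(V-t)$. For $q\ge0$, the symmetry of $V$ gives

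$$
\mathbb P(S_r(V-t)>q)=\mathbb P(V-r>q+t),\qquad\mathbb P(S_r(V-t)<-q)=\mathbb P(V-r>q-t).
$$

Moreover, $\varphi_\tau(t-\lambda q)=e^{2tq/\omega^2}\varphi_\tau(t+\lambda q)$, because $\lambda/\tau^2=1/\omega^2$. Therefore

$$
\Psi(t,r)=\lambda\int_0^\infty\varphi_\tau(t+\lambda q)\Big[\mathbb P(V-r>q-t)-e^{2tq/\omega^2}\,\mathbb P(V-r>q+t)\Big]dq .
$$

**Step 3: pairing $u$ with $-u$.** The kernel $K_\theta$ is odd in $\theta$, and $\Psi$ is even in $\theta$. By (2), we may integrate over $\{\theta>0\}$ only, with the weight

$$
h(r)\,\varphi_\tau(r-\theta),\qquad h(r):=g(r,u)\,(1-e^{-2Lr\theta})\,\mathbf 1\{r>0\}.
$$

The function $h$ is nonnegative and nondecreasing on $\mathbb R$. Define

$$
H(t)=\int h(r)\varphi_\tau(r-\theta)\,\mathbb P(V-r>t)\,dr .
$$

Then

$$
\gamma=2\lambda\int_{\theta>0}\int_0^\infty\!\!\int_0^\infty K_\theta(t)\,\varphi_\tau(t+\lambda q)\big[H(q-t)-e^{2tq/\omega^2}H(q+t)\big]\,dq\,dt\,\sigma(du). \tag{3}
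$$

**Step 4: the bracket is positive.** We have $-H'(t)=\frac12(\psi(t)+\psi(t+2\theta))$, where

$$
\psi(t)=\int h(r)\varphi_\tau(r-\theta)\varphi(t+r-\theta)\,dr=\varphi_\omega(t)\;\mathbb E\,h\Big(\theta-\frac{\tau^2t}{\omega^2}+\frac{\tau}{\omega}Z\Big).
$$

The last expectation is nonincreasing in $t$. Since $\theta>0$, so is $\varphi_\omega(t+2\theta)/\varphi_\omega(t)$. Hence $-H'/\varphi_\omega$ is nonincreasing. The ratio $H(t)/Q(t/\omega)$ is the average of this function over $(t,\infty)$ under $\varphi_\omega$, so it is nonincreasing too.

Let $R(t)=Q(t)/\varphi(t)=\int_0^\infty e^{-tq-q^2/2}dq$ be the Mills ratio, which satisfies $R'<0$ on $\mathbb R$. For $t>0$ we obtain

$$
H(q-t)-e^{2tq/\omega^2}H(q+t)\ \ge\ H(q-t)\Big[1-\frac{R((q+t)/\omega)}{R((q-t)/\omega)}\Big]>0. \tag{4}
$$

Since $K_\theta(t)>0$ for $\theta,t>0$, this proves $\gamma>0$.

**Step 5: the quantitative bound.** Restrict (3) to $t\in[0,\tau]$ and $q\in[0,1]$. On this range, $\varphi_\tau(t+\lambda q)\ge c/\tau$ and $K_\theta(t)\ge c\,t\theta e^{-\theta^2/2}$. The square bracket in (4) is at least $ct$, and $H(q-t)\ge H(1)$. Using $\mathbb P(V-r>1)\ge Q(1+r-\theta)/2$, we get

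$$
\gamma\ge\frac{c}{L^2}\,\mathbb E\Big[\theta_+\,e^{-\theta^2/2}\,(1-e^{-2Lr\theta})\,Q(1+r-\theta)\Big]. \tag{5}
$$

Write $\hat\mu=\zeta\mu/s+\hat\mu_\perp$, where $\zeta\sim\mathcal N(s,\tau^2)$ is independent of $\hat\mu_\perp$. With probability at least $c$, we have $\zeta\in[s+\tau,s+2\tau]$ and $\|\hat\mu_\perp\|^2\le2d\tau^2$. On this event,

$$
\|\hat\mu\|\ge\tau,\qquad\zeta/\|\hat\mu\|\ge(3d)^{-1/2},\qquad r-\theta\le\|\hat\mu-\mu\|\le\sqrt{d+2}.
$$

In the general model, apply Lemma 2 with $v=\hat\mu/\|\hat\mu\|$, and require also that $\cos^2\alpha\ge1/L$ and $\langle v',\mu\rangle\ge0$. Since $\mathbb E\cos^2\alpha\ge2/L$, this has conditional probability at least $1/(2L)$.

In both models we then have $r\ge1/L$ and $s/\sqrt{3dL}\le\theta\le s$. Substituting in (5), and using $Q(1+\sqrt{d+2})\ge e^{-Cd}$, proves the theorem. ∎

### A.3 The regret of $f_0$ and $f_2$

**Lemma 3.** *If $d\ge2$ and $s\le3M$, then $\Delta(f_0)\le1$ and $\Delta(f_0)\asymp d/(d+Ls^2)$.*

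*Proof.* We keep the notation of Appendix A.2. We have $A(f_0)=\mathbb E\,a(\theta/\omega)$. This is nonnegative by (2), so $\Delta(f_0)\le1$.

*Upper bound.* Concavity of $a$ on $[0,\infty)$ gives

$$
a(\theta/\omega)\ge a(s)\big(1-\|u-\mu/s\|^2-1/L\big)
$$

for $\theta\ge0$. For $\theta<0$ this also holds, since the right side is below $-a(s)$. Next,

$$
\mathbb E\Big\|\frac{\hat\mu}{\|\hat\mu\|}-\frac\mu s\Big\|^2\le\frac{4d}{Ls^2},\qquad\mathbb E\Big\|u-\frac{\hat\mu}{\|\hat\mu\|}\Big\|^2\le\frac{2d}{L},
$$

where the second bound follows from Lemma 2. Since $a(s)\ge A_\infty$, we get $\Delta(f_0)\le\min\{1,Cd/(Ls^2)\}$.

*Lower bound.* Reflect $(\hat\mu,W)$ in the hyperplane $\mu^\perp$. This changes the signs of $\theta$ and $\zeta$, and multiplies the density by $e^{-2Ls\zeta}$. So any bounded statistic $F$ that is odd under the reflection satisfies $\mathbb EF=\mathbb E[F\tanh(Ls\zeta)]$. Applying this to $a(\theta/\omega)$ and to $\operatorname{sign}\zeta$ gives

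$$
A_\infty-A(f_0)\ge\mathbb E\big[(a(s)-a(|\theta|))\,|\tanh(Ls\zeta)|\big]\ge cs\,\mathbb E\big[(1-\theta^2/s^2)\,|\tanh(Ls\zeta)|\big].
$$

In the general model, Lemma 2 shows that $\mathbb E[uu^\top\mid\hat\mu]$ has eigenvalue at most $1$ along $\hat\mu$, and eigenvalue $1/(L-1)\le1/3$ on its orthogonal complement. So, in both models,

$$
\mathbb E[1-\theta^2/s^2\mid\hat\mu]\ge\tfrac23\,\|\hat\mu_\perp\|^2/\|\hat\mu\|^2 .
$$

With probability at least $c$, we have $\zeta\in[s+\tau,s+2\tau]$ and $\|\hat\mu_\perp\|^2\ge d\tau^2/8$. Then the last ratio is at least $cd/(d+Ls^2)$, and $\tanh(Ls\zeta)\ge c\,a(\sqrt Ls)$. Dividing by $A_\infty\le s\,a(\sqrt Ls)$ completes the proof. ∎

We now define $\hat\rho$ and $\tilde w$ in the general model. Let $\tilde\nu$ and $\hat\Gamma$ be the sample mean and covariance of the batch, and put $k(t)=e^{t^2/2}\cos t$. Let $\tilde\mu$ be a measurable minimizer, over $\{\mu':\mu'^\top\hat\Gamma^{-1}\mu'\le2\}$, of

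$$
F(\mu')=\sup_{v^\top\hat\Gamma v\le1}\Big|\,e^{v^\top\hat\Gamma v/2}\,\frac1m\sum_j\cos\langle v,z_j-\tilde\nu\rangle-k(\langle v,\mu'\rangle)\Big|.
$$

Set $\hat\rho=(\tilde\mu^\top\hat\Gamma^{-1}\tilde\mu)^2$ and $\tilde w=\hat\Gamma^{-1}\tilde\mu$. If $\tilde\mu=0$, take any nonzero $\tilde w$.

**Lemma 4.** *Let $d\ge2$ and $m\ge Cd$.*

*(a) For all $s>0$ and $C\sqrt{d/m}\le t\le1$, we have $\mathbb P(|\hat\rho-b(s)^p|\ge t)\le e^{-cmt^2}$.*

*(b) For $s\le3M$, we have $0\le\Delta(f_2)\le Cd/(ms^{2p})$.*

*Proof.* Let $\Gamma=\Sigma+\mu\mu^\top$ and $b=b(s)$. The vectors $z'_j=\Gamma^{-1/2}(z_j-\nu)$ are isotropic and subgaussian with an absolute constant. Let $\varepsilon$ be the maximum of

$$
\|\Gamma^{-1/2}(\tilde\nu-\nu)\|,\qquad\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I_d\|,\qquad\sup_{\|v\|\le2}\Big|\frac1m\sum_j\cos\langle v,z_j'\rangle-\mathbb E\cos\langle v,z'_j\rangle\Big|.
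$$

Then

$$
\mathbb P(\varepsilon\ge t)\le e^{-cmt^2}\qquad\text{for }C\sqrt{d/m}\le t\le1. \tag{6}
$$

For the first two terms, this is the standard subgaussian bound (Vershynin, 2018, Chapter 4). The third has mean at most $C\sqrt{d/m}$ by symmetrization and contraction, and the bounded differences inequality gives its tail.

Let $\beta$ be the angle between $\Sigma^{1/2}\tilde w$ and $\Sigma^{-1/2}\mu$. We claim that on $\{\varepsilon\le1/2\}$,

$$
|\hat\rho-b^p|\le C\varepsilon\quad\text{for all }s,\qquad\sin\beta\le C\varepsilon/s^p\quad\text{for }s\le3M. \tag{7}
$$

*Isotropic model.* The top eigenvalue of $\hat\Gamma$ lies between $(1-\varepsilon)(1+s^2)$ and $(1+\varepsilon)(1+s^2)$, which gives the first bound. The Davis–Kahan theorem gives $\sin\beta\le2\|\hat\Gamma-\Gamma\|/s^2\le2(1+s^2)\varepsilon/s^2$.

*General model.* The minimization is affine equivariant, so assume $\nu=0$ and $\Gamma=I_d$. Then $\|\mu\|=b$ and $\mathbb E\cos\langle v,z_j\rangle=e^{-\|v\|^2/2}k(\langle v,\mu\rangle)$. The vector $\mu$ is feasible, so $F(\tilde\mu)\le F(\mu)\le C\varepsilon$.

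All arguments of $k$ lie in $[-\sqrt2,\sqrt2]$. The function $k$ is even, and on $[0,\sqrt2]$ we have $-k'(t)=e^{t^2/2}(\sin t-t\cos t)\ge ct^3$. It follows that

$$
|\langle v,\tilde\mu\rangle^4-\langle v,\mu\rangle^4|\le C\varepsilon\qquad\text{for all unit }v.
$$

Maximizing each term over $v$ gives $|\|\tilde\mu\|^4-b^4|\le C\varepsilon$, and hence the first bound in (7).

By polarization, the four-linear form $\tilde\mu^{\otimes4}-\mu^{\otimes4}$ has norm at most $C\varepsilon$. Evaluate it at three copies of $\mu/b$ and at the unit vector orthogonal to $\tilde\mu$ that is closest to $\mu$. This gives $b^4\sin\angle(\tilde\mu,\mu)\le C\varepsilon$. Multiplication by $\hat\Gamma^{-1}$ adds at most $C\varepsilon$ to this sine. Multiplication by $\Sigma^{1/2}$ increases it by a factor of at most $\sqrt{1+s^2}$. This proves the second bound in (7). If $\tilde\mu=0$, then $b^4\le C\varepsilon$ and that bound is trivial.

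Part (a) follows from (6) and (7).

For (b), use coordinates with $\nu=0$ and $\Sigma=I_d$, and normalize $\tilde w$. Put $\tilde\theta=s|\cos\beta|$ and $T=\langle\tilde w,\tilde\nu\rangle$, so that $|T|\le C\varepsilon$. Given the batch, the advantage of $f_2$ is $a(\sqrt L\tilde\theta)\,G_{\tilde\theta}(T)\ge0$. Also

$$
G_{\tilde\theta}(T)=e^{-T^2/2}\int_{-\tilde\theta}^{\tilde\theta}\varphi(t)\cosh(tT)\,dt\ge e^{-T^2/2}a(\tilde\theta).
$$

By concavity of $a$, the advantage is at least $A_\infty e^{-T^2/2}\cos^2\beta$. Thus

$$
\Delta(f_2)\le Cs^{-2p}\,\mathbb E[\varepsilon^2\mathbf 1\{\varepsilon\le1/2\}]+\mathbb P(\varepsilon>1/2)\le\frac{Cd}{ms^{2p}}.
$$

Lemma 1 gives $\Delta(f_2)\ge0$. ∎

### A.4 Proof of Theorem 2

We choose $\delta_0$ first, and then take $B$ sufficiently large. In the proof of safety, $c$ and $C$ do not depend on $B$. The ratio $ms^{2p}/(D+Ls^2)$ is increasing in $s$, and

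$$
c\min\{s^2,1\}\le A_\infty\le\sqrt L\min\{s^2,1\}. \tag{8}
$$

**Safety.** If $f_\star=f_1$, Theorem 1 applies. Otherwise $s_*\le M$, so $m\ge BD/M^{2p}$. The event $E_1$ is independent of all the other ingredients, and so

$$
A(f_\star)-A(f_0)=\gamma+\mathbb P(E_1)\,\mathbb E\big[y\,\mathbf 1_{E_2}(f_2-f_1)\big]. \tag{9}
$$

The event $E_2$ has the same invariance as $f_0$. When bounding its probability, we may assume $\nu=0$ and $\Sigma=I_d$.

*Case 1: $s\le s_*/2$.* Here $b(s_*)^p-b(s)^p\ge cs_*^p$. Lemma 4(a) gives $\mathbb P(E_1)\le e^{-cBD}$. The functions $\mathbf 1_{E_2}f_1$ and $\mathbf 1_{E_2}f_2$ are odd in $\hat\mu$. By Lemma 1, the last term of (9) has absolute value at most $2A_\infty e^{-cBD}$. Theorem 1 and (8) give $\gamma\ge A_\infty e^{-CD}$. Hence (9) is positive for large $B$.

*Case 2: $s\ge3M$.* Lemma 4(a) gives $\mathbb P(E_1)\le e^{-c_1m}$ for some $c_1\in(0,1]$ depending only on $M$. Set $\delta_0=c_1/4$.

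Take $v=\mu/s$ in the definition of $E_2$, so that $\langle v,\hat\mu\rangle=\zeta\sim\mathcal N(s,\tau^2)$. In the isotropic model $m\mathcal V(v)=m$. In the general model, choosing $t_1=s$ and $t_2=-s$ bounds $m\mathcal V(v)$ by a $\chi^2_m$ variable independent of $\zeta$. In both cases,

$$
\mathbb P(E_2)\le\mathbb Ee^{\delta_0m\mathcal V(v)}\;\mathbb Ee^{-\zeta^2}\le e^{2\delta_0m}\,e^{-s^2/(1+2\tau^2)}\le e^{c_1m/2}\,e^{-s^2/2}.
$$

So the last term of (9) has absolute value at most $2e^{-c_1m/2}e^{-s^2/2}$. For large $B$, this is less than $e^{-C_0D}e^{-s^2/2}\le\gamma$.

*Case 3: $s_*/2<s<3M$.* Here $ms^{2p}\ge2^{-2p}B(D+Ls^2)$. For large $B$, Lemmas 3 and 4(b) give $\Delta(f_2)\le\Delta(f_0)/2$. Hence $A(f_2)-A(f_0)\ge cA_\infty/L$. Both $f_1$ and $f_2$ therefore gain at least $A_\infty e^{-CD}$ over $f_0$.

Next we show that $E_2$ is likely. Each slab $\{z:|\langle v,z\rangle-t|\le0.1\}$ with $\|v\|=1$ has probability at most $0.08$. Slabs have VC dimension $O(d)$. By the VC inequality, with probability at least $1-e^{-cm}$, no such slab contains more than $m/4$ points of the second batch. Then $\mathcal V(v)\ge\|v\|^2/200$ for all $v$; in the isotropic model this is automatic. Also $\mathbb P(\|\hat\mu\|^2>\delta_0m/200)\le e^{-cm}$ for large $B$. Thus $\mathbb P(E_2^c)\le2e^{-cm}$.

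In the present case, (8) gives $A_\infty\ge c/m$. It follows that

$$
A(f_\star)\ge\mathbb P(E_1)A(f_2)+\mathbb P(E_1^c)A(f_1)-CA_\infty\,m\,e^{-cm}. \tag{10}
$$

For large $B$ we have $Cme^{-cm}<e^{-CD}$, so $A(f_\star)>A(f_0)$. This proves strict safety.

**Rate.** Now fix $B$. Suppose first that $m\ge1$ and $2s_*\le s\le M$. Then $b(s)^p$ lies in the interval defining $E_1$, at distance at least $cs^p$ from its endpoints. Lemma 4(a) gives $\mathbb P(E_1^c)\le e^{-cms^{2p}}$. By (10), Lemma 4(b) and $\Delta(f_1)\le1$,

$$
\Delta(f_\star)\le\frac{Cd}{ms^{2p}}+e^{-cms^{2p}}+Cme^{-cm}\le\frac{Cd}{ms^{2p}}\le\frac{Cd}{d+\mathcal I}.
$$

The last step uses $ms^{2p}\ge d+Ls^2$ and $n\le6m$.

In all remaining cases with $s\le M$, we have $ms^{2p}\le2^{2p}B(D+Ls^2)$. Since $n\le3m+3$, this gives $d+\mathcal I\le C_1(d+Ls^2+\log L)$ for a constant $C_1$. If $d+\mathcal I\ge2C_1\log L$, then $d+\mathcal I\le2C_1(d+Ls^2)$. Safety and Lemma 3 now give $\Delta(f_\star)\le\Delta(f_0)\le Cd/(d+\mathcal I)$. ∎

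### A.5 Proof of Theorem 3

**Step 1: a family of parameters.** For a unit vector $v$, let $\vartheta_v$ be the parameter with $\nu=0$ and

- $\mu=sv$ and $\Sigma=I_d$ in the isotropic model;
- $\mu=b(s)v$ and $\Sigma=I_d-\mu\mu^\top$ in the general model.

Both have separation $s$. The density of $\mathcal N(\mu,\Sigma)$ relative to $\mathcal N(0,I_d)$ is $\ell(\langle v,x\rangle)$, where, respectively,

$$
\ell(t)=e^{\kappa t-s^2/2},\quad\kappa=s,\qquad\text{or}\qquad\ell(t)=\sqrt{1+s^2}\;e^{\kappa t-s^2(t^2+1)/2},\quad\kappa=s\sqrt{1+s^2}.
$$

Let $\bar\ell(t)=(\ell(t)+\ell(-t))/2$. Then $(\log\bar\ell)'$ equals $s\tanh(st)$ or $\kappa\tanh(\kappa t)-s^2t$, respectively. In both cases its absolute value is at most $Cs^p(|t|+|t|^3)$. Also $|(\log\ell)'|\le Cs(1+|t|)$ and $\ell(t)\le Ce^{C|t|}$. Hence, in the Gaussian $L^2$ norm,

$$
\|\ell'\|+\|(\log\ell)'\|\le Cs,\qquad\|\bar\ell'\|+\|(\log\bar\ell)'\|\le Cs^p. \tag{11}
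$$

Let $\mathbb E_0$ denote expectation when all training points and the test point are independent $\mathcal N(0,I_d)$ vectors. Denote the labeled samples by $(x_i,y_i)$. The average of $A(f)$ over $\vartheta_{\pm v}$ equals $\mathbb E_0[f\Lambda_v]$, where

$$
\Lambda_v=\frac{\prod_i\ell(y_i\langle v,x_i\rangle)-\prod_i\ell(-y_i\langle v,x_i\rangle)}2\cdot\prod_j\bar\ell(\langle v,z_j\rangle)\cdot\frac{\ell(\langle v,x\rangle)-\ell(-\langle v,x\rangle)}2. \tag{12}
$$

As in Lemma 1, $\mathbb E_0|\Lambda_v|=A_\infty$. So the average of $\Delta(f)$ over $\vartheta_{\pm v}$ is

$$
\bar\Delta_v=\mathbb E_0\big[|\Lambda_v|\,|f-\operatorname{sign}\Lambda_v|\big]/A_\infty .
$$

**Step 2: reduction to estimating $v$.** For $g:\mathbb R^d\to[-1,1]$ and $x\sim\mathcal N(0,I_d)$, define

$$
\mathcal L_v(g)=\min_\pm\ \mathbb E\big[\,|g(x)\pm\operatorname{sign}\langle v,x\rangle|\;|\langle v,x\rangle|\;\mathbf 1\{|\langle v,x\rangle|\le1\}\big].
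$$

When $|\langle v,x\rangle|\le1$, the last factor of (12) has absolute value at least $c\,a(s)|\langle v,x\rangle|$.

The first factor has absolute value $\frac12|1-e^{-2Ls\zeta}|$ times the likelihood ratio of the labeled sample. Here $\zeta=\kappa\langle v,\hat\mu\rangle/s$, which has law $\mathcal N(s,\tau^2)$ under $\vartheta_v$. The event $\{\zeta\ge\tau/10\}$ has probability at least $0.45$, and on it $1-e^{-2Ls\zeta}\ge c\,a(\sqrt Ls)$. Regarding the trained classifier as a function of $x$, we obtain

$$
\bar\Delta_v\ge c\,\mathbb E_{\vartheta_v}\big[\mathbf 1\{\zeta\ge\tau/10\}\,\mathcal L_v(f)\big]. \tag{13}
$$

If the angle between $v$ and $v'$ lies in $[\delta,\pi/2]$, then

$$
\mathcal L_v(g)+\mathcal L_{v'}(g)\ge c\delta^2\qquad\text{for all }g. \tag{14}
$$

Indeed, for any choice of the two signs, the two linear rules disagree on a sector of angle at least $\delta$ in the plane of $v$ and $v'$. Take the middle third of this sector, at radii in $[1/2,1]$. It has Gaussian measure at least $c\delta$, and both weights are at least $c\delta$ there.

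**Step 3: Fano's inequality.** Let $h\in\{\ell,\bar\ell\}$, and denote orthonormal Hermite coefficients by subscripts. If $\langle v,v'\rangle\ge0$, the Kullback–Leibler divergence between the laws with densities $h(\langle v,\cdot\rangle)$ and $h(\langle v',\cdot\rangle)$ is

$$
\sum_{j\ge1}\big(1-\langle v,v'\rangle^j\big)\,h_j\,(\log h)_j\le\big(1-\langle v,v'\rangle\big)\,\|h'\|\,\|(\log h)'\|.
$$

By (11), the divergence between the full training samples is at most $C\mathcal I\|v-v'\|^2$.

Take $\delta^2=c_2d/(d+\mathcal I)$, with $c_2$ small enough that $256\delta\le1$. The ball of radius $256\delta$ in $\mathbb R^{d-1}$ contains at least $256^{d-1}$ points $\xi$ that are $\delta$-separated. The unit vectors proportional to $(1,\xi)$ have pairwise angles between $c\delta$ and $\min\{C\delta,\pi/2\}$.

For small $c_2$, Fano's inequality shows that every estimator of $v$ in this set errs with probability at least $3/4$ under some $\vartheta_v$. Apply this to the minimizer of $\mathcal L_v(f)$. By (14), for that $v$ we have $\mathcal L_v(f)\ge c\delta^2$ with probability at least $3/4$. Now (13) gives $\bar\Delta_v\ge c\delta^2$. ∎

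### A.6 Proofs of Theorems 4 and 5 and Corollary 1

**A local constraint.** Let $X=\langle\hat\mu,x\rangle$, and consider the parameters $(0,\pm tv,I_d)$ for a unit vector $v$. The average advantage of $f$ over these two parameters is

$$
e^{-(L+n+1)t^2/2}\;\mathbb E_0\Big[f\,\sinh(Lt\langle v,\hat\mu\rangle)\,\sinh(t\langle v,x\rangle)\prod_j\cosh(t\langle v,z_j\rangle)\Big].
$$

Divide by $Lt^2$ and let $t\to0$. By dominated convergence, the limit is $\mathbb E_0[f\langle v,\hat\mu\rangle\langle v,x\rangle]$. Sum over an orthonormal basis. If $f$ is never worse than a baseline $f'$, we obtain

$$
\mathbb E_0[fX]\ge\mathbb E_0[f'X]. \tag{15}
$$

**Proof of Theorem 5.** Here $f'=\operatorname{sign}X$, so (15) reads $\mathbb E_0[fX]\ge\mathbb E_0|X|$. Since $|f|\le1$ and $X\ne0$ almost surely, $f=\operatorname{sign}X$ almost everywhere. ∎

For the remark after Theorem 5, note that

$$
\mathbb E_0[f_0X]=\sqrt{2/\pi}\;\mathbb E_0[r]/\omega,\qquad\mathbb E_0|X|=\sqrt{2/\pi}\;\mathbb E_0\|\hat\mu\|. \tag{16}
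$$

In the isotropic model with $d\ge2$, the first quantity is at least $\tau/\omega\ge\tau\sqrt{2/3}$. The rule $f_2$ sees $\hat\mu$ and $x$ only along one independent direction, so $\mathbb E_0[f_2X]\le2\tau/\pi$. This violates (15).

**Proof of Theorem 4.** Change coordinates so that the given parameter is $\vartheta_v$ from Appendix A.5. By the invariance of $f_0$, the transformed classifier is still safe.

By (16) and Lemma 2, $\mathbb E_0[f_0X]\ge(1-2d/L)\,\mathbb E_0|X|$. Together with (15), this gives

$$
\mathbb E_0\big[|g-\operatorname{sign}X|\,|X|\big]\le\frac{2d}L\,\mathbb E_0|X|\qquad\text{for }g\in\{f,f_0\}.
$$

Under $\mathbb E_0$, the variable $X$ has the law of $\tau\chi_dZ$, with independent factors. Since $\mathbb E\chi_d\cdot\mathbb E\chi_d^{-1}\le d/(d-1)\le2$, we have $\mathbb P_0(|X|\le t\,\mathbb E_0|X|)\le2t$. Splitting at $t=\sqrt{d/L}$ gives $\mathbb E_0|g-\operatorname{sign}X|\le C\sqrt{d/L}$. Hence

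$$
\mathbb E_0(f-f_0)^2\le C\sqrt{d/L}. \tag{17}
$$

Put $J_\pm=\mathbb E[\ell(Z)\ell(\pm Z)]$. By (12),

$$
\mathbb E_0\Lambda_v^2=\frac{J_+^L-J_-^L}2\cdot\|\bar\ell\|^{2n}\cdot\frac{J_+-J_-}2 .
$$

The Gaussian Poincaré inequality and (11) give

$$
1\le J_+\le1+Cs^2,\qquad0\le J_+-J_-\le2\operatorname{Var}\ell(Z)\le Cs^2,\qquad\|\bar\ell\|^2\le1+Cs^{2p}.
$$

Also $J_+^L-J_-^L\le\min\{1,L(J_+-J_-)\}J_+^L$. Therefore

$$
\mathbb E_0\Lambda_v^2\le Cs^2\min\{1,Ls^2\}\,e^{C\mathcal I}\le CA_\infty^2\,e^{C\mathcal I}.
$$

The gains of $f$ over $f_0$ at $\vartheta_v$ and $\vartheta_{-v}$ are both nonnegative, and their average is $\mathbb E_0[(f-f_0)\Lambda_v]$. By (17) and the Cauchy–Schwarz inequality, each gain is at most $C(d/L)^{1/4}A_\infty e^{C\mathcal I}$. ∎

**Proof of Corollary 1.** The first case follows from Theorems 2 and 3. In the second case, the upper bound follows from the safety of $f_\star$ and Lemma 3.

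For the lower bound, suppose that $d+\mathcal I\le c_3\log L$, with $c_3$ sufficiently small. The subtracted term in Theorem 4 is then at most $CL^{-1/8}$, while Lemma 3 gives $\Delta(f_0)\ge c/\log L$. Since $d\ge2$, the assumption forces $L\ge e^{2/c_3}$. For small $c_3$, every safe classifier therefore satisfies $\Delta(f)\ge\Delta(f_0)/2\ge cd/(d+Ls^2)$. ∎
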